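\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\def\vp{\varphi}
\def\dt{\partial_t}
\def\ud{u^\dagger}
\def\fd{\varphi^\dagger}
\def\hd{h^\dagger}
\def\pd{p^\dagger}
\def\Ha{{\mathcal H_1}}
\def\Hb{{\mathcal H_2}}
\def\D{\mathcal D}
\def\LL{\mathcal L}
\def\N{\mathcal N}
\def\TT{\mathcal T}
\def\R{\mathbb R}
\def\uad{\mathcal U_{\rm ad}}
\def\wto{\rightharpoonup}
\def\step#1{\medskip\noindent{\sc #1.}\ }

\begin{document}

\title{Periodic treatment cycles in the time-sparse optimal control of a phase field tumor growth model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We study the optimal administration of a cytotoxic drug in a relaxed phase field model of tumor growth with chemotaxis and a possibly singular potential. The cost is the sum of a space-time tracking term, a Tikhonov term with weight $\nu$, and the $L^1(0,T;L^2(\Omega))$-norm of the dose with weight $\kappa$. The target is assumed to be produced by an uninterrupted infusion that lies strictly between zero and the maximal dose and satisfies a regularity and boundary compatibility condition. The efficacy of the drug is assumed to increase with the tumor fraction. We determine the fine structure of all global minimizers as $\kappa\to0$ and $\nu/\kappa^2\to\lambda<\infty$. If $\lambda=0$, then, outside a set of times of vanishing measure, the optimal therapy consists of locally periodic cycles: a treatment window, in which the peak dose is asymptotically maximal, is followed by a drug holiday. Both have length proportional to $\sqrt\kappa$, with explicit constants. If $\lambda>0$, a unique periodic profile appears where $\lambda$ is below an explicit threshold, and the infusion persists where $\lambda$ is above it. We obtain the limit of the total treatment time, and we show for $\lambda=0$ that the supports of optimal controls are not nested in $\kappa$.
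\end{abstract}

\section{Introduction}

Let $\Omega\subset\R^3$ be a bounded domain with smooth boundary $\Gamma$, and let $T>0$. We write $Q_t:=\Omega\times(0,t)$, $Q:=Q_T$, $\Sigma:=\Gamma\times(0,T)$, and $\|\cdot\|$ for the norm of $L^2(\Omega)$. For $\kappa>0$, $\nu\ge0$ and a target $\fd$, our problem is the following.

\medskip\noindent
$(\mathcal{CP}_{\kappa,\nu})$\quad Minimize
\begin{equation}
\mathcal J(u):=\frac12\int_Q|\vp-\fd|^2+\frac\nu2\int_Q|u|^2+\kappa\int_0^T\|u(t)\|\,dt
\end{equation}
over $\uad:=\{u\in L^\infty(Q):\underline u\le u\le\hat u\}$, where $(\mu,\vp,\sigma)$ solves
\begin{align}
&\alpha\dt\mu+\dt\vp-\Delta\mu=(P\sigma-A-u)h(\vp)&&\text{in }Q,\label{s1}\\
&\beta\dt\vp-\Delta\vp+F'(\vp)=\mu+\chi\sigma&&\text{in }Q,\label{s2}\\
&\dt\sigma-\Delta\sigma=-\chi\Delta\vp+B(\sigma_s-\sigma)-E\sigma h(\vp)&&\text{in }Q,\label{s3}\\
&\partial_{\bf n}\mu=\partial_{\bf n}\vp=\partial_{\bf n}\sigma=0\ \text{ on }\Sigma,\qquad(\mu,\vp,\sigma)(0)=(\mu_0,\vp_0,\sigma_0).\label{s4}
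\end{align}

Here $\vp$ is the tumor fraction, $\mu$ its chemical potential, $\sigma$ the nutrient concentration, and $u$ the dose of a cytotoxic drug whose efficacy is $h(\vp)$. The double-well potential $F$ may be logarithmic. The system is a relaxation of the model in \cite{GLSS} without velocity, and it was analyzed in \cite{CSS}. Problem $(\mathcal{CP}_{\kappa,\nu})$ is the time-sparse problem of Sprekels and Tr\"oltzsch \cite{ST}, with the terminal cost and the nutrient control set to zero and with $\nu=0$ allowed.

The motivation in \cite{ST} is that cytotoxic drugs ought to be given during short periods only. It is shown there that an optimal control vanishes exactly when the norm of a weighted adjoint state is at most $\kappa$, and that it vanishes identically for large $\kappa$. This leaves open how many treatment periods there are, how long they last, and how they are arranged. Sprekels and Tr\"oltzsch expect the support to shrink as $\kappa$ grows, but doubt that this can be made quantitative or proved \cite[Sect.~4.2]{ST}.

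We answer these questions for small $\kappa$ and $\nu=O(\kappa^2)$, in a situation where the data do not suggest any interruption of the therapy. Namely, $\fd$ is the tumor evolution under an infusion $\ud$ with $0<\ud<\hat u$. We require a source condition on $\ud$, and a sign condition that holds if $h'>0$; see {\bf(A5)}--{\bf(A7)}. Put
\begin{equation}\label{law}
\theta(t):=\frac{\max_{\overline\Omega}\ud(\cdot,t)}{\hat u},\qquad
L(t):=\left(\frac{60\,\alpha\beta}{1+2\theta(1-\theta)}\cdot\frac{\int_\Omega(\ud)^3h'(\fd)}{\|\ud\|\int_\Omega(\ud)^2h(\fd)^2}\right)^{1/2}.
\end{equation}
Suppose that $\kappa\to0$ and $\nu=o(\kappa^2)$. Theorem \ref{main} shows that, outside a set of times whose measure tends to zero, every global minimizer alternates between
\begin{itemize}
\item treatment windows of length $(1+o(1))\,\theta L\sqrt\kappa$, with dose close to $\ud/\theta$, and
\item drug holidays of length $(1+o(1))\,(1-\theta)L\sqrt\kappa$, with dose exactly zero.
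\end{itemize}
Thus a cyclic protocol emerges even if $\ud$ varies slowly, and the total treatment time tends to $\int_0^T\theta\,dt<T$. The individual windows become \emph{longer} as $\kappa$ grows, so the supports do not decrease in the sense of inclusion (Corollary \ref{cor}). The theorem also covers $\nu/\kappa^2\to\lambda\in(0,\infty)$. The square wave is then replaced by the unique periodic solution of a cell problem, as long as $\lambda$ is below an explicit threshold.

The mechanism comes from the two relaxation terms. A dose reaches $\vp$ only after two integrations in time, so a pulse is delivered before $h(\vp)$ has dropped. Pulsing with period $\tau$ therefore saves an amount of drug of order $\tau^2$, at a tracking cost of order $\tau^4$. The balance $\kappa\tau^2\sim\tau^4$ gives $\tau\sim\sqrt\kappa$.

Sparse control of PDEs goes back to \cite{Sta}, and directional sparsity to \cite{HSW}; see also \cite{CHW}. For tumor models, further sparsity criteria and second-order conditions were obtained in \cite{GLS,ST2,CRS}. Switching points of sparse controls were studied for the one-dimensional heat equation in \cite{TW}. For bilinear systems with a scalar control, \cite{ED} proves that the $L^1$-norm of minimizers decreases with the weight, and that the support is a finite union of intervals under a transversality assumption. To our knowledge, no asymptotic law for the windows has been available. The effect of fast oscillations in bilinear problems is known from the Goh transform \cite{ABK} and from the bang-bang theorems of \cite{Maz}. Our threshold is a frequency test of the type used in periodic control \cite{BFG}. Such arguments show that oscillation pays, but do not identify the optimal oscillation.

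The closest results in spirit concern periodic microstructure in the calculus of variations \cite{Mu,AM}, and we use the Young measures on micropatterns of Alberti and M\"uller \cite{AM}. Our cell problem is a constrained relative of the problems in \cite{LM,MZ}, which have periodic minimizers. Its uniqueness proof starts from a change of variables on monotone arcs that is familiar for fourth-order equations \cite{BV}.

Section 2 fixes the assumptions and isolates the principal part of the state system. Section 3 derives estimates for small $\kappa$ from the first-order conditions. Section 4 solves the cell problem and proves the main theorem.

We denote by $(\cdot,\cdot)$ the inner product of $L^2(\Omega)$, by $\|\cdot\|_{Q_t}$ the norm of $L^2(Q_t)$, and by $\psi_j$ the Neumann eigenfunctions of $-\Delta$. Positive constants $c,C$ never depend on $\kappa$ or on the control.

\section{General setting and structure of the state system}

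Let $H:=L^2(\Omega)$, $V:=H^1(\Omega)$, $W_0:=\{v\in H^2(\Omega):\partial_{\bf n}v=0\}$, and
\begin{gather*}
\Ha:=H^1(0,T;H)\cap L^2(0,T;W_0),\qquad \Hb:=\{p\in\Ha:\dt p,\Delta p\in\Ha\},\\
\D:=\{p\in\Hb:p(T)=\dt p(T)=0\}.
\end{gather*}
The space $\Ha$ embeds continuously in $C^0([0,T];V)$ and compactly in $L^2(Q)$. The space $\Hb$ embeds compactly in $\Ha\cap C^0(\overline Q)\cap C^0([0,T];V)$; see \cite{Sim}. Our assumptions on the model are those of \cite{ST}.

\begin{description}
\item[(F)] $F=F_1+F_2$. The function $F_1:\R\to[0,\infty]$ is convex and lower semicontinuous, $F_1(0)=0$, and $F_1\in C^5(r_-,r_+)$, where $-\infty\le r_-<0<r_+\le\infty$. The function $F_2\in C^5(\R)$ has a Lipschitz derivative, and $F'(r)\to\pm\infty$ as $r\to r_\pm$.
\item[(A1)] $\mu_0,\vp_0,\sigma_0\in W_0$, and $r_-<\vp_0<r_+$ on $\overline\Omega$.
\item[(A2)] $h\in C^3(\R)\cap W^{3,\infty}(\R)$, and $h>0$ on $(r_-,r_+)$.
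\item[(A3)] $\alpha,\beta,\chi>0$ and $P,A,B,E,\sigma_s\ge0$ are constants.
\item[(A4)] $\underline u\le0<\hat u$ are constants.
\end{description}
The medically relevant case $\underline u=0$ is included. We use the following result; see \cite[Thm.~2.2]{CSS} and \cite[Thm.~2.1]{ST}.

\begin{theorem}\label{wp}
Under {\bf(F)} and {\bf(A1)}--{\bf(A4)}, system \eqref{s1}--\eqref{s4} has a unique strong solution for every $u\in\uad$. Uniformly in $u$, the functions $\mu,\sigma$ are bounded in $\Ha\cap L^\infty(Q)$, while $\vp$ is bounded in $W^{1,\infty}(0,T;H)\cap H^1(0,T;V)\cap L^\infty(0,T;W_0)$ and takes values in a fixed compact subset of $(r_-,r_+)$.
\end{theorem}

Differentiating \eqref{s2} shows that $\dt^2\vp$ is bounded in $L^2(0,T;V^*)$. By \cite{Sim},
\begin{equation}\label{comp}
\text{the states $\vp$ are relatively compact in }C^0(\overline Q)\cap C^0([0,T];V)\cap H^1(0,T;H).
\end{equation}
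The direct method then gives a global minimizer for all $\kappa>0$ and $\nu\ge0$. For the target we assume:

\begin{description}
\item[(A5)] $\fd$ is the state of a control $\ud\in C^0(\overline Q)$ with $0<\ud<\hat u$ on $\overline Q$.
\item[(A6)] $\ud/\hd\in\Hb$, where $\hd:=h(\fd)$.
\item[(A7)] $\int_\Omega(\ud)^3h'(\fd)>0$ for every $t\in[0,T]$.
\end{description}

\begin{remark}
Condition {\bf(A6)} is a source condition, and it includes two boundary conditions. To construct examples, take any $\upsilon\in\Hb$ with $0<\upsilon\sup h<\hat u$ on $\overline Q$. Every smooth $\upsilon$ with these bounds and $\partial_{\bf n}\upsilon=\partial_{\bf n}\Delta\upsilon=0$ qualifies. By Schauder's theorem, the map $u\mapsto\upsilon h(\vp)$ has a fixed point $\ud\in\uad$, which satisfies {\bf(A5)} and {\bf(A6)}. If $h'>0$ on $(r_-,r_+)$, then {\bf(A7)} holds as well.
\end{remark}

For $a>0$, consider $\LL_a:=a\dt-\Delta$ on the functions in $\Ha$ that vanish at $t=0$, and $\LL_a^*:=-a\dt-\Delta$ on those that vanish at $t=T$. Both are isomorphisms onto $L^2(Q)$. We set
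\[
G:=\LL_\beta^{-1}\LL_\alpha^{-1},\qquad\Lambda:=\alpha\beta\dt^2+(\alpha+\beta)\Delta\dt+\Delta^2 .
\]
On $\D$, the operator $\Lambda=\LL_\beta^*\LL_\alpha^*$ is an isomorphism onto $L^2(Q)$, and $\int_QGk\,\Lambda Z=\int_QkZ$ for $Z\in\D$. For $f\in L^2(Q)$,
\begin{equation}\label{fast}
Z_n\wto0\text{ in }\Hb\quad\Longrightarrow\quad(\Lambda Z_n-\alpha\beta\dt^2Z_n,f)\to0\text{ in }L^1(0,T).
\end{equation}
Indeed, this is clear for $f=f_j(t)\psi_j$ because $Z_n\to0$ in $\Ha$, and the general case follows by density.

We call a linear operator $\N$ on $L^2(Q)$ \emph{causal} if $\|\N f\|_{Q_t}\le C\|f\|_{Q_t}$ for all $t$. For such an operator, $f_1:=\LL_\beta^{-1}\N f$ satisfies $\|f_1(t)\|^2\le C\|f\|_{Q_t}^2$. Hence Gronwall's lemma yields
\begin{equation}\label{gron}
\|f\|_Q\le C\|f-\LL_\beta^{-1}\N f\|_Q .
\end{equation}

\begin{lemma}\label{secant}
Let $u,\bar u\in\uad$ have the states $(\mu,\vp,\sigma)$ and $(\bar\mu,\bar\vp,\bar\sigma)$. There is a causal operator $\N=\N[u,\bar u]$, with a uniform constant, such that $y:=\vp-\bar\vp$ satisfies
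\begin{equation}\label{sec}
y=Gk+\LL_\beta^{-1}\N y,\qquad k:=(\bar u-\ud)h(\bar\vp)-(u-\ud)h(\vp).
\end{equation}
Moreover, $\|\sigma-\bar\sigma\|_Q\le C\|y\|_Q$ and $\|y\|_Q\le C\|u-\bar u\|_Q$. If $\vp_n,\bar\vp_n\to\fd$ and $f_n\wto f$ in $L^2(Q)$, then $\N[u_n,\bar u_n]f_n\wto\N[\ud,\ud]f$.
\end{lemma}

\begin{proof}
Write $h(\vp)-h(\bar\vp)=[h]y$ with $[h]:=\int_0^1h'(\bar\vp+sy)\,ds$, and define $[F']$ likewise. By \eqref{s3}, the function $z:=\sigma-\bar\sigma$ solves
\[
z=-\chi\Delta\LL_1^{-1}y-\LL_1^{-1}\big(E\bar\sigma[h]y+(B+Eh(\vp))z\big).
\]
This Volterra equation defines a causal map $y\mapsto z$ on all of $L^2(Q)$. Equations \eqref{s1} and \eqref{s2} now give \eqref{sec} with
\[
\N y:=\LL_\alpha^{-1}\big((P\bar\sigma-A-\ud)[h]y+Ph(\vp)z\big)-\dt\LL_\alpha^{-1}y-[F']y+\chi z .
\]
Since $k=(\bar u-u)h(\bar\vp)-(u-\ud)[h]y$, the bound for $y$ follows from \eqref{gron}. In the last assertion, all coefficients are bounded and converge in measure, so we may pass to the weak limit in the two formulas above.
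\end{proof}

\begin{lemma}
Let $\varpi(t):=T-t$. For $p\in\Hb$, $0<\delta\le1$ and any splitting $p=p_1+p_2$,
\begin{align}
\|p\|_\Ha^2&\le C\|p\|_Q\|p\|_\Hb,\label{i1}\\
\|\varpi\dt p\|_Q+\|\varpi\Delta p\|_Q&\le\delta\|\varpi^2p\|_\Hb+C_\delta\|p\|_Q,\label{i2}\\
\|p\|_Q&\le C\delta^4\|p\|_\Hb+\|p_1\|_Q+C\delta^{-5/2}\|p_2\|_{L^1(Q)}.\label{i3}
\end{align}
\end{lemma}

\begin{proof}
We have $\|\Delta p\|^2=(p,\Delta^2p)$. On an interval $I$, and with norms in $L^2(I;H)$, we also have $|I|\,\|\dt p\|\le\delta|I|^2\|\dt^2p\|+C\delta^{-1}\|p\|$. This gives \eqref{i1}. Summing over the dyadic intervals on which $\varpi$ is comparable to $|I|$, and using $\varpi^2\dt^2p=\dt^2(\varpi^2p)+4\varpi\dt p-2p$, we obtain \eqref{i2}.

For \eqref{i3}, let $\Pi$ be the spectral projection onto the eigenvalues of $-\Delta$ up to $\delta^{-2}$. Let $\Pi'$ be the orthogonal projection onto the functions that are affine in time on each cell of a uniform grid of size comparable to $\delta^2$. Then $\|p-\Pi'\Pi p\|_Q\le C\delta^4\|p\|_\Hb$. The heat kernel bound gives $\|\Pi\|_{L^1(\Omega)\to H}\le C\delta^{-3/2}$, and $\Pi'$ has norm at most $C\delta^{-1}$ from $L^1(0,T;H)$ to $L^2(Q)$.
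\end{proof}

For $p,Z\in\Hb$ and any state $\vp$, the function $n(t):=\int_\Omega pZ\,h(\vp)^2$ belongs to $H^2(0,T)$. With $h$ and its derivatives evaluated at $\vp$,
\begin{equation}\label{leib}
n''=\int_\Omega\Big(h^2\dt^2(pZ)+4hh'\dt\vp\,\dt(pZ)+(h^2)''|\dt\vp|^2pZ\Big)+2\langle\dt^2\vp,hh'pZ\rangle_V .
\end{equation}
Since $\dt p,\dt Z,\dt\vp\in L^\infty(0,T;H)$ and $W_0\subset L^\infty(\Omega)$, Theorem \ref{wp} gives
\begin{equation}\label{leib2}
\|n''\|_{L^2(0,T)}\le C\|p\|_\Hb\|Z\|_\Hb,\qquad\|n''-(h^2p,\dt^2Z)\|_{L^1(0,T)}\le C\|p\|_\Hb\|Z\|_\Ha .
\end{equation}
The choice $p=Z=\ud/\hd$ shows that $\|\ud\|\in H^2(0,T)$. We may therefore define
\begin{equation}
e:=\frac{\ud}{\|\ud\|},\qquad\pd:=\frac e{\hd}\in\Hb,\qquad g:=\ud\hd,\qquad\gamma:=\pd h'(\fd).
\end{equation}

\begin{lemma}\label{princ}
{\rm(i)} If $\eta\in C^\infty[0,T]$ vanishes on $[T'',T]$, then $\|G(\eta k)-\eta Gk\|_\Ha\le C_\eta\|Gk\|_{Q_{T''}}$ for all $k\in L^2(Q)$.

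{\rm(ii)} If $Y_n\in H_0^2(0,T)$ is bounded in $L^\infty(0,T)$, then $G(Y_n''g)-Y_ng/(\alpha\beta)$ is relatively compact in $L^2(Q)$.
\end{lemma}

\begin{proof}
(i) With $y:=Gk$, we have
\[
\LL_\alpha\LL_\beta(\eta y)-\eta k=2\alpha\beta\dt(\eta'y)-\alpha\beta\eta''y-(\alpha+\beta)\Delta(\eta'y).
\]
Apply $G$, and use that $\dt\LL_\alpha^{-1}$ and $\Delta\LL_\alpha^{-1}$ are bounded on $L^2(Q)$.

(ii) Call the sequence $f_n$. For $Z\in\D$, two integrations by parts and \eqref{leib2} give
\[
\int_Qf_n\Lambda Z=\int_0^TY_n\Big(g,\dt^2Z-\frac{\Lambda Z}{\alpha\beta}\Big)dt+O(\|Z\|_\Ha).
\]
Thus $f_n$ is bounded. By \eqref{fast}, its pairing with any weakly null sequence $\Lambda Z_n$ in $L^2(Q)$ tends to zero. The same holds for subsequences, which implies relative compactness.
\end{proof}

\section{First-order conditions and estimates for small $\kappa$}

From now on we assume {\bf(F)} and {\bf(A1)}--{\bf(A7)}. We fix a sequence of parameters with
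\begin{equation}\label{regime}
\kappa\to0,\qquad\nu\ge0,\qquad\nu/\kappa^2\to\lambda\in[0,\infty),
\end{equation}
and global minimizers $u=u_\kappa$ with states $(\mu,\vp,\sigma)$. The index $\kappa$ is usually omitted. Put
\[
v:=u-\ud,\qquad w:=(\vp-\fd)/\kappa .
\]
From $\mathcal J(u)\le\mathcal J(\ud)$ we get $\|w\|_Q\le C\kappa^{-1/2}$. Hence $\vp\to\fd$ in the spaces of \eqref{comp}. By Lemma \ref{secant},
\begin{equation}\label{weq}
w=-\kappa^{-1}G(vh(\vp))+\LL_\beta^{-1}\N w .
\end{equation}
Since $G$ is injective, it follows that $v\to0$ weakly-star in $L^\infty(Q)$.

After division by $\kappa$, the adjoint system of \cite{CSS,ST} becomes
\begin{gather}
\LL_\alpha^*p=q,\qquad\LL_\beta^*q=w+\mathcal B,\qquad\LL_1^*r+(B+Eh(\vp))r=Ph(\vp)p+\chi q,\label{adj}\\
\mathcal B:=\dt p-\chi\Delta r+(P\sigma-A-u)h'(\vp)p-F''(\vp)q-E\sigma h'(\vp)r.\notag
\end{gather}
On each interval $(t,T)$, the first and third equations bound the $\Ha$-norms of $p$ and $r$ by the $L^2$-norm of $q$. The second is then a backward Volterra equation for $q$. So there is a unique solution, $p\in\D$, $\Lambda p=w+\mathcal B$, and
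\begin{equation}\label{adj1}
\|p\|_\Hb+\|q\|_\Ha+\|r\|_\Ha\le C\|w\|_Q,\qquad\|\mathcal B\|_Q\le C\|p\|_\Ha .
\end{equation}
Since $(\LL_1^*)^{-1}q=\LL_\alpha^*(\LL_1^*)^{-1}p$, we also have $\|r\|_Q\le C\|p\|_Q$. The equation for $\varpi^2r$ then yields
\begin{equation}\label{adj2}
\|\varpi^2r\|_\Ha+\|\varpi^2\mathcal B\|_Q\le C\big(\|p\|_Q+\|\varpi\dt p\|_Q+\|\varpi\Delta p\|_Q\big).
\end{equation}
We set $d:=ph(\vp)$, $d_\nu:=d-(\nu/\kappa)u$, and $\pi:=p-\pd$.

\begin{lemma}
For every $\tilde u\in\uad$ with state $\tilde\vp$,
\begin{equation}\label{exp}
\Big|\int_Qw(\tilde\vp-\vp)+\int_Q(\tilde u-u)h(\tilde\vp)p\Big|\le C\|w\|_Q\|\tilde\vp-\vp\|_Q^{5/3}.
\end{equation}
For a.e.\ $t$ and all $f\in H$ with $\underline u\le f\le\hat u$,
\begin{equation}\label{vi}
(d_\nu(t),f-u(t))\le\|f\|-\|u(t)\| .
\end{equation}
\end{lemma}

\begin{proof}
Put $y:=\tilde\vp-\vp$ and $z:=\tilde\sigma-\sigma$. The difference of the states solves the system linearized at $u$, with the source $-(\tilde u-u)h(\tilde\vp)$ in the first equation and with remainders bounded by $C|y|(|y|+|z|)$. Test with $(p,q,r)$, and apply H\"older's inequality with exponents $2,3,6$. Since $y,z$ are bounded, their $L^3(Q)$-norms are at most $C\|y\|_Q^{2/3}$. Together with \eqref{adj1}, this proves \eqref{exp}. The gradient of the tracking term is therefore $-\kappa d$. Convexity of the remaining terms gives the integrated form of \eqref{vi}, as in \cite[Sect.~3]{ST}. It localizes in time because $H$ is separable.
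\end{proof}

We measure the distance from $(\ud,e)$ by
\[
b:=\|u\|-(e,u),\qquad b^*:=(d_\nu,v)-\|u\|+\|\ud\| .
\]
Both functions of $t$ are nonnegative, the second by \eqref{vi}. Since $\nu/\kappa=O(\kappa)$,
\begin{equation}\label{bb}
b+b^*=(d_\nu-e,v)\le(vh(\vp),\pi)+C\kappa(\|w\|+1).
\end{equation}
By {\bf(A5)}, we may insert $\ud+f$ in \eqref{vi} whenever $\|f\|_\infty$ is below a fixed constant. This gives $(d_\nu,f)\le\|\ud+f\|-\|\ud\|+b^*$, and hence $(d_\nu-e,f)\le b^*+C\|f\|^2$. In the first inequality we take $f=\pm c\ud$. In the second we take a small multiple of the truncation of $d_\nu-e$ at $\pm1$. The result is
\begin{equation}\label{coer}
|(d_\nu,e)-1|+\int_\Omega\min\{|d_\nu-e|,|d_\nu-e|^2\}\le Cb^* .
\end{equation}

The adjoint state vanishes at $T$, whereas $\pd$ does not. For this reason the main estimate carries a weight.

\begin{lemma}\label{apriori}
We have
\[
\|\varpi^2w\|_Q+\|\varpi^2p\|_\Hb+\|\varpi^2r\|_\Ha\le C,\qquad\int_0^T\varpi^4(b+b^*)\,dt\le C\kappa .
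\]
\end{lemma}

\begin{proof}
By \eqref{weq}, every $Z\in\D$ satisfies
\begin{equation}\label{test}
\int_Qvh(\vp)Z+\kappa\int_Qw\Lambda Z=\kappa\int_Q\N w\,\LL_\alpha^*Z .
\end{equation}

\step{First estimate} Let $\zeta$ be a cutoff that equals $1$ on $[0,T-\tau]$, vanishes near $T$, and satisfies $|\zeta^{(j)}|\le C\tau^{-j}$ for $j\le2$. Then $\|\zeta\pd\|_\Hb\le C\tau^{-3/2}$. Insert $Z=p-\zeta\pd$ in \eqref{test}. Using \eqref{bb} and \eqref{adj1}, we find
\[
\int_0^Tb^*+\kappa\|w\|_Q^2\le C\kappa\|w\|_Q\big(\|p\|_\Ha+\tau^{-3/2}\big)+C(\tau+\kappa).
\]
With $\tau=\kappa^{1/4}$, \eqref{i1} and Young's inequality, this becomes
\begin{equation}\label{e1}
\int_0^Tb^*+\kappa\|w\|_Q^2\le C\kappa\|p\|_Q^2+C\kappa^{1/4}.
\end{equation}

\step{Second estimate} The function $p$ is bounded where $|d_\nu-e|\le1$. By \eqref{coer}, its $L^1$-norm on the rest of $Q$ is at most $C\int_0^Tb^*$. So \eqref{i3} with $\delta=\kappa^{1/10}$ gives
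\begin{equation}\label{e2}
\|p\|_Q\le C\Big(1+\kappa^{2/5}\|w\|_Q+\kappa^{-1/4}\int_0^Tb^*\Big).
\end{equation}
We know that $\|p\|_Q\le C\|w\|_Q\le C\kappa^{-1/2}$. Hence \eqref{e1} gives $\int_0^Tb^*\le C$, and \eqref{e2} gives $\|p\|_Q\le C\kappa^{-1/4}$. A second use of \eqref{e1} yields $\int_0^Tb^*\le C\kappa^{1/4}$ and $\|w\|_Q\le C\kappa^{-3/8}$. As $2/5>3/8$, a second use of \eqref{e2} yields $\|p\|_Q\le C$.

\step{Third estimate} Let $M:=1+\|\varpi\dt p\|_Q+\|\varpi\Delta p\|_Q$ and $Z:=\varpi^4\pi\in\D$. By \eqref{adj2} and the product rule,
\[
\|\varpi^{-2}\Lambda Z-\varpi^2w\|_Q+\|\varpi^{-2}\LL_\alpha^*Z\|_Q\le CM .
\]
Causality and the identity $\varpi(t)^4=\int_t^T4\varpi^3$ imply $\|\varpi^2\N w\|_Q\le C\|\varpi^2w\|_Q$. Thus \eqref{test} and \eqref{bb} give
\[
\kappa^{-1}\int_0^T\varpi^4(b+b^*)+\|\varpi^2w\|_Q^2\le CM^2 .
\]
Consequently $\|\varpi^2p\|_\Hb\le C\|\Lambda(\varpi^2p)\|_Q\le CM$. By \eqref{i2}, $M\le C\delta M+C_\delta$, so $M$ is bounded.
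\end{proof}

It suffices to prove our final assertions along a subsequence of an arbitrary subsequence. We may therefore assume that $\varpi^2w\wto\varpi^2w_0$ in $L^2(Q)$ and that $\varpi^2r$ converges in $L^2(Q)$. The function $\omega:=w-w_0$ is the oscillating part of $w$.

\begin{lemma}
We have $\varpi^2\pi\wto0$ in $\Hb$. For every $T'<T$ and every $j$,
\begin{align}
\Lambda\pi-\omega+\gamma v&\to0\quad\text{in }L^2(Q_{T'}),\label{lim1}\\
\alpha\beta\kappa\,(w,\psi_j)''+(v\hd,\psi_j)&\to0\quad\text{in }L^2(0,T).\label{lim2}
\end{align}
\end{lemma}

\begin{proof}
By \eqref{coer} and Lemma \ref{apriori}, $\pi\to0$ in measure, which proves the first claim. Hence $p$ converges uniformly and in $\Ha$ away from $T$. The third equation in \eqref{adj}, multiplied by a cutoff, shows that $r$ converges in $\Ha$ away from $T$. Therefore $\mathcal B+\gamma v$ converges strongly in $L^2(Q_{T'})$, and so does the left-hand side of \eqref{lim1}. Its weak limit is zero.

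For \eqref{lim2}, let $\mu_j,y_j,z_j$ be the $j$th Fourier coefficients of the difference of the states of $u$ and $\ud$. We know that $y_j\to0$ in $H^1(0,T)$ and $z_j\to0$ in $L^2(0,T)$. Then \eqref{s3} gives $z_j'\to0$, \eqref{s2} gives $\mu_j\to0$, and \eqref{s1} gives $\alpha\mu_j'+(v\hd,\psi_j)\to0$, all in $L^2(0,T)$. Finally, $F'(\vp)\to F'(\fd)$ in $H^1(0,T;H)$. Differentiating \eqref{s2} thus yields $\beta y_j''-\mu_j'\to0$ in $L^2(0,T)$.
\end{proof}

We now introduce the relative dose and the rescaled switching function,
\[
m:=\frac{\|u\|}{\|\ud\|},\qquad S:=\frac{\|d\|^2-1}{2\kappa}.
\]

\begin{lemma}\label{switch}
Let $T'<T$. Then $S$ is bounded in $L^1(0,T')$, and $\kappa S''$ is bounded in $L^2(0,T')$. Uniformly for a.e.\ $t\le T'$, we have $\|u-m\ud\|\to0$ and $m\le1/\theta+o(1)$. For small $\kappa$ and a.e.\ $t\le T'$,
\begin{equation}\label{sw}
(S-\hat\lambda m)(m_1-m)\le0\qquad\text{for all }m_1\in[0,\hat m],
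\end{equation}
where $\hat\lambda\ge0$, and $\hat\lambda\to\lambda\|\ud\|$ and $\hat m\to1/\theta$ uniformly. In particular, $u(t)=0$ if $S(t)<0$, and $u(t)\ne0$ if $S(t)>0$.
\end{lemma}

\begin{proof}
Both $d$ and $d_\nu$ tend to $e$ uniformly on $Q_{T'}$. Since $\|d_\nu\|^2-1=2((d_\nu,e)-1)+\|d_\nu-e\|^2$, estimate \eqref{coer} gives $|S|\le C(1+b^*/\kappa)$. The two bounds now follow from Lemma \ref{apriori} and \eqref{leib2}.

Next, $\|u-m\ud\|^2=2\|u\|b$, and $b\le(d_\nu-e,v)\to0$ uniformly. Since $u\le\hat u$ and $\ud$ is uniformly continuous, we get $m\le1/\theta+o(1)$.

For small $\kappa$ we have $d>0$ on $Q_{T'}$. So $f=sd(t)$ is allowed in \eqref{vi} for $0\le s\le\hat u/\max d(t)$. Using $(d,u)\le\|d\|\|u\|$, we obtain
\[
\big(\|d\|-1-(\nu/\kappa)\|u\|\big)\big(s\|d\|-\|u\|\big)\le0 .
\]
This is \eqref{sw} with $\hat\lambda:=\nu\kappa^{-2}\|\ud\|(\|d\|+1)/2$ and $\hat m:=\hat u\|d\|/(\|\ud\|\max d)$.
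\end{proof}

\section{Periodic structure of optimal controls}

\subsection{Preliminaries: the cell problem}

Define the positive continuous functions of $t\in[0,T]$
\begin{equation}\label{coef}
c_0:=\frac{\|\ud\hd\|^2}{(\alpha\beta)^2},\qquad c_1:=\frac{\int_\Omega(\ud)^3h'(\fd)}{\alpha\beta\|\ud\|},\qquad c_2:=\|\ud\|^2,\qquad\lambda_*:=\frac{c_1^2}{c_0c_2},
\end{equation}
and the Lagrangian
\[
\ell(t,Y,Y''):=\tfrac12c_0Y^2+c_1YY''+\tfrac12\lambda c_2|Y''|^2 .
\]
For fixed $t$, a \emph{profile} is a function $Y=Y(s)$ in $W^{2,\infty}_{\rm loc}(\R)$ with
\begin{equation}\label{con}
-1\le Y''\le k_+:=1/\theta(t)-1 .
\end{equation}
The function $1+Y''$ plays the role of $m$. Let $\ell_*(t)\le0$ be the infimum of the mean of $\ell$ over all periodic profiles, of any period.

If $Y$ satisfies \eqref{con} on $[0,\tau]$ and $Y'(0)=Y'(\tau)=0$, then its even $2\tau$-periodic extension is a profile. Hence
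\begin{equation}\label{arc}
\int_0^\tau(\ell-\ell_*)\,ds\ge0 .
\end{equation}
An \emph{arc} is the restriction of a profile to a bounded component of $\{Y'\neq0\}$. We call it \emph{optimal} if equality holds in \eqref{arc}. On an arc, $\int YY''=-\int|Y'|^2$. On $\{Y'=0\}$ we have $Y''=0$ and $\ell=c_0Y^2/2\ge0$ almost everywhere.

\begin{lemma}\label{cell}
The function $\ell_*$ is continuous, and the following statements hold.

{\rm(i)} If $\lambda\ge\lambda_*(t)$, then $\ell_*(t)=0$ and every optimal arc is a half period of a cosine. If $\lambda>\lambda_*(t)$, there is no optimal arc.

{\rm(ii)} If $\lambda<\lambda_*(t)$, then $\ell_*(t)<0$ and there is exactly one increasing optimal arc starting at $s=0$. Up to translation, its even periodic extension $Y_t$ is the only periodic minimizer. It has mean zero and depends continuously on $t$ in $C^1_{\rm loc}(\R)$.

{\rm(iii)} If $\lambda=0$, then $Y_t$ has the period $L(t)$ from \eqref{law}. In each period, $1+Y_t''$ equals $1/\theta$ on an interval of length $\theta L$ and vanishes on the rest.

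{\rm(iv)} If $\lambda<\lambda_*(t)$ and $\theta(t)\le1/2$, then $1+Y_t''$ vanishes on a set of positive measure.
\end{lemma}

\begin{proof}
Periodic profiles with nonpositive mean cost have uniformly bounded mean square. Multiplication by $\min\{1,k_+(t')/k_+(t)\}$ turns a profile for $t$ into one for $t'$. These two facts give the continuity of $\ell_*$.

(i) The Fourier symbol of $2\ell$ is $c_0-2c_1k^2+\lambda c_2k^4$. It is positive if $\lambda>\lambda_*$. If $\lambda=\lambda_*$, it is nonnegative and vanishes for a single value of $k^2$.

(ii) The symbol now takes negative values, so a small cosine shows that $\ell_*<0$. By decomposition of periodic profiles, $\ell_*$ is also the infimum of the mean cost of arcs.

Consider an arc of length $\tau$ and height $a$, and let $K:=\max\{1,k_+\}$. Then $|Y'|\le\sqrt{2Ka}$, so $\int|Y'|^2\le Ca^{3/2}$. Near one endpoint, $|Y|\ge a/4$ on an interval of length $\sqrt{a/(2K)}$. Hence $\int\ell\ge ca^{5/2}-Ca^{3/2}\ge-C$. We also have $\int\ell\ge-c_1K^2\tau^3$. For arcs of mean cost at most $\ell_*/2$, the quantities $\tau$, $1/\tau$ and $\|Y\|_{W^{2,\infty}}$ are therefore bounded. The direct method yields a periodic minimizer, and all its arcs are optimal.

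To prove uniqueness, write an increasing arc as $Y=y_-+ax$ with $x\in[0,1]$, and regard $\zeta:=|Y'|^2/(2a)$ as a function of $x$. Then $\zeta'=Y''$. Increasing arcs correspond bijectively to the triples $(y_-,a,\zeta)$ with $\zeta$ Lipschitz and
\[
a>0,\quad\zeta>0\text{ in }(0,1),\quad\zeta(0)=\zeta(1)=0,\quad-1\le\zeta'\le k_+,\quad\int_0^1\zeta^{-1/2}\,dx<\infty .
\]
These triples form a convex set. With $U:=\sqrt{2a\zeta}$, we have $ds=a\,dx/U$ and
\begin{equation}\label{Phi}
\Phi:=\frac1a\int_0^\tau(\ell-\ell_*)\,ds=\int_0^1\left(\frac{c_0(y_-+ax)^2+\lambda c_2|\zeta'|^2+2|\ell_*|}{2U}-c_1U\right)dx .
\end{equation}
The function $U$ is concave in $(a,\zeta)$. The integrand is convex in $(y_-+ax,\zeta',U)$ and strictly decreasing in $U$. Hence $\Phi\ge0$ is jointly convex in $(y_-,a,\zeta)$.

If $\Phi$ vanishes at two triples, then it vanishes at their midpoint, and all convexity inequalities are equalities. The term $-c_1U$ forces $\zeta_1/a_1=\zeta_2/a_2$, and the term $|\ell_*|/U$ forces $a_1\zeta_1=a_2\zeta_2$. So $a$ and $\zeta$ are unique, and the first term determines $y_-$.

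The decreasing optimal arc is the reflection of the increasing one. If optimal arcs cover almost all of $\R$, they must be adjacent because they have equal length, and they must alternate because $Y$ is continuous. Thus
\begin{equation}\label{tile}
\text{a profile whose optimal arcs cover almost all of $\R$ is a translate of $Y_t$.}
\end{equation}
This applies to every periodic minimizer. The mean of $Y_t$ vanishes because constants may be added to a profile. The bounds above are locally uniform in $t$, so uniqueness implies continuous dependence.

(iii) For $\lambda=0$, the functional \eqref{Phi} is strictly decreasing in $\zeta$. Hence $\zeta=\min\{k_+x,1-x\}$, which gives a square wave of some period $L$. Its two phases have $Y''=k$ and length $zL$, where $(k,z)=(k_+,\theta)$ or $(-1,1-\theta)$. With $s$ measured from the center of a phase, the profile of mean zero is
\begin{equation}\label{expl}
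Y=k\Big(\frac{s^2}2+\frac{z(z-2)}{24}L^2\Big).
\end{equation}
Its mean cost is
\[
(1-\theta)^2\Big(\frac{c_0(1+2\theta(1-\theta))}{1440}L^4-\frac{c_1}{12}L^2\Big),
\]
and minimization over $L$ gives \eqref{law}.

(iv) We first extend \eqref{arc} to functions $X$ with $X'(0)=X'(\tau)=0$ that may violate \eqref{con}. Truncate $X''$, restore its zero mean by a convex combination with one of the constants $-1,k_+$, and integrate twice. This shows that
\begin{equation}\label{pert}
\int_0^\tau(\ell(t,X,X'')-\ell_*)\,ds\ge-C\int_0^\tau{\rm dist}(X'',[-1,k_+])\,ds,
\end{equation}
where $C$ depends on bounds for $\tau$, $1/\tau$ and $\|X\|_{W^{2,\infty}}$.

Suppose that the increasing optimal arc $Y$ has $Y''>-1$ a.e. Note that $k_+\ge1$. Let $X$ be any increasing arc for the wider constraint $|X''|\le k_+$. Let $X_\delta$ correspond to the convex combination of the triples of $Y$ and $X$ with weights $1-\delta$ and $\delta$. Its function $U$ is at least $1-\delta$ times that of $Y$. Hence $X_\delta''$ violates \eqref{con} by $O(\delta)$ on a set of measure $o(1)$. By \eqref{pert} and convexity, $-o(\delta)\le\Phi(X_\delta)\le\delta\Phi(X)$. Thus $\Phi(X)\ge0$, and $Y_t$ also solves the problem with the wider constraint.

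The uniqueness proof applies to that problem, which is invariant under $Y\mapsto-Y$. So $-Y_t$ is a translate of $Y_t$, and $\{Y_t''=k_+\}$ is a null set too. Then $(1+\delta)Y$ violates \eqref{con} by $o(\delta)$ in $L^1$, while the left-hand side of \eqref{pert} equals $(2\delta+\delta^2)\ell_*\tau$. This contradicts $\ell_*<0$.
\end{proof}

We set $Y_t:=0$ if $\lambda\ge\lambda_*(t)$. In all cases, we define
\begin{equation}\label{rho}
m_t:=1+Y_t'',\qquad\rho(t):=\text{the mean of }\mathbf 1_{\{m_t>0\}} .
\end{equation}
By Lemma \ref{cell}, $m_t$ and $\mathbf 1_{\{m_t>0\}}$ are measurable functions of $t$ with values in $L^1_{\rm loc}(\R)$. The next lemma excludes nonperiodic optimal patterns.

\begin{lemma}\label{ergodic}
Let $t\in[0,T]$ be random, and let $Y$ be a random profile for $t$. Suppose that the law of $(t,Y)$ is invariant under translations of $Y$, and that
\[
\mathbb E\int_0^1\ell(t,Y,Y'')\,ds\le\mathbb E\,\ell_*(t).
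\]
Then the following holds almost surely. If $\lambda_*(t)\ne\lambda$, then $Y$ is a translate of $Y_t$. If $\lambda_*(t)=\lambda$, then $1+Y''>0$ a.e.
\end{lemma}

\begin{proof}
By Poincar\'e's recurrence theorem, almost surely $Y$ is not strictly monotone on any half-line. So all components of $\{Y'\ne0\}$ are bounded. Define $\mathfrak d(s)\ge0$ as the mean of $\ell-\ell_*$ over the arc containing $s$, and as $\ell-\ell_*$ on $\{Y'=0\}$. The integrals of $\mathfrak d$ and of $\ell-\ell_*$ between any two zeros of $Y'$ agree. Since $\ell$ is bounded below, Birkhoff's ergodic theorem applies to both functions and gives
\[
\mathbb E\int_0^1\mathfrak d\,ds=\mathbb E\int_0^1(\ell-\ell_*)\,ds\le0 .
\]
Hence $\mathfrak d=0$ a.e.\ on $\R$, almost surely, and all arcs are optimal.

If $\lambda<\lambda_*$, then $\{Y'=0\}$ is a null set, and \eqref{tile} applies. If $\lambda>\lambda_*$, there are no arcs, and $\mathfrak d=0$ forces $Y=0$. If $\lambda=\lambda_*$, all arcs are cosines, so $\{Y''=-1\}$ is a null set.
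\end{proof}

\subsection{Reduction to the cell problem}

Fix $T'<T$. The cost of the oscillation, in units of $\kappa^2$, has the density
\[
\mathfrak e(\omega,v):=\tfrac12\omega^2-\gamma\omega v+\tfrac12\lambda v^2 .
\]
Global optimality gives the following upper bound.

\begin{lemma}\label{upper}
We have $\displaystyle\limsup\int_{Q_{T'}}\mathfrak e(\omega,v)\le\int_0^{T'}\ell_*(t)\,dt$.
\end{lemma}

\begin{proof}
We replace the oscillation of $u$ on $(0,T')$ by a nearly optimal one, and add a small correction that leaves the slow part of the state almost unchanged.

\step{First step: the competitor} Fix $\delta>0$ and $T''\in(T',T)$. Let $\eta$ be smooth, with $0\le\eta\le1$, $\eta=1$ on $[0,T']$, and $\eta=0$ on $[T'',T]$.

Multiply $Y_{t_0}$ by a factor slightly below $1$. For all $t$ near $t_0$, the result satisfies \eqref{con} with a margin and has mean cost at most $\ell_*(t)+\delta$. Divide $[0,T']$ into finitely many intervals, on each of which one such profile $Y_i$ serves. Choose cutoffs $0\le\zeta_i\le1$ that are compactly supported inside these intervals, with $\sum\zeta_i=1$ on $(0,T')$ outside a set of measure $\delta$. Put
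\[
\tilde Y(t):=\sum_i\zeta_i(t)Y_i(t/\sqrt\kappa),\qquad\tilde m:=1+\kappa\tilde Y'' .
\]
Then $\tilde Y$ and $\tilde m-1$ are bounded and tend weakly to zero. For small $\kappa$ we have $c\le\tilde m\le1/\theta-c$ on $[0,T]$, and
\begin{equation}\label{rec}
\limsup\int_0^{T'}\ell(t,\tilde Y,\tilde m-1)\,dt\le\int_0^{T'}\ell_*\,dt+C\delta ,
\end{equation}
with $C$ independent of $\delta$. For a fixed $f\in L^\infty(Q)$, to be chosen below, the control
\[
\tilde u:=(1-\eta)u+\eta\,\tilde m\,(\ud+\kappa f)
\]
is admissible for small $\kappa$. Also $\tilde v:=\tilde u-\ud$ tends weakly-star to zero.

\step{Second step: its state} Let $\xi:=(\tilde\vp-\vp)/\kappa$. Lemma \ref{secant}, applied to $(\tilde u,u)$, gives
\begin{equation}\label{xi}
\xi=\Xi-G(\eta\tilde mfh(\vp))-G(\tilde v[h]\xi)+\LL_\beta^{-1}\N\xi,\qquad\Xi:=G\big(\eta(v/\kappa-\tilde Y''\ud)h(\vp)\big).
\end{equation}
We claim that $\Xi-\xi_*$ is relatively compact in $L^2(Q)$, where
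\[
\xi_*:=-\eta\omega-\frac{\tilde Yg}{\alpha\beta}\wto0 .
\]
Indeed, \eqref{weq}, Lemma \ref{apriori} and Lemma \ref{princ}(i) show that $\kappa^{-1}G(\eta vh(\vp))+\eta w$ is bounded in $\Ha$. Moreover, $\eta\tilde Y''\ud h(\vp)-\tilde Y''g$ is bounded by $C|w|$ and supported in $\overline{Q_{T'}}$. Lemma \ref{princ}(ii) and the compactness of $G$ now prove the claim.

By \eqref{gron}, $\xi$ is bounded in $L^2(Q)$. Hence $\tilde\vp\to\fd$ uniformly, and \eqref{xi} shows that $\xi-\xi_*$ is relatively compact.

Let $\tilde v_0$ denote $\tilde v$ for $f=0$. The bounded sequence $\Xi-G(\tilde v_0h'(\fd)\xi_*)$ does not depend on $f$ and lies in the subspace $G(\eta L^2(Q))$. Along a subsequence it converges weakly to some $\Xi_0$ in the closure of that subspace. For given $f$, we pass to a further subsequence along which $\xi-\xi_*\to\xi_0$ strongly. Then $\tilde v[h](\xi-\xi_*)\wto0$, and the weak limit of \eqref{xi} is
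\[
\xi_0-\LL_\beta^{-1}\N[\ud,\ud]\xi_0=\Xi_0-G(\eta f\hd).
\]
By density and \eqref{gron}, we can choose $f\in L^\infty(Q)$ so that $\|\xi_0\|_Q^2\le\delta$.

\step{Third step: its cost} The map $u\mapsto\|u\|-(e,u)$ is nonnegative, convex and positively homogeneous, and it is $O(\kappa^2)$ at $\ud+\kappa f$. Therefore
\[
\|\tilde u\|-\|u\|\le(e,\tilde v-v)+C\kappa^2 .
\]
We divide $0\le\mathcal J(\tilde u)-\mathcal J(u)$ by $\kappa^2$ and use \eqref{exp}, whose remainder contributes $O(\kappa^{1/6})$. Since $ph(\tilde\vp)-e=\pi h(\tilde\vp)+\pd(h(\tilde\vp)-\hd)$, we obtain
\[
0\le\frac12\|\xi\|_Q^2+I_1+I_2+\frac\lambda2\int_Q(\tilde v^2-v^2)+o(1),
\]
where
\[
I_1:=-\frac1\kappa\int_Q(\tilde v-v)h(\tilde\vp)\pi,\qquad I_2:=-\frac1\kappa\int_Q(\tilde v-v)\pd\big(h(\tilde\vp)-\hd\big).
\]
The function $\tilde v-v$ vanishes for $t\ge T''$ and tends weakly-star to zero. As $\tilde\vp-\fd=\kappa(w+\xi)$,
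\[
I_2=-\int_{Q_{T''}}\gamma(\omega+\xi_*)(\tilde v-v)+o(1).
\]
For $I_1$, let $\vartheta$ be a cutoff that equals $1$ on $[0,T'']$ and vanishes near $T$. Write the source in \eqref{sec} as $k=-(\tilde v-v)h(\tilde\vp)-\kappa v[h]\xi$, and test with $\Lambda(\vartheta\pi)$. Since $\pi\to0$ in $\Ha$ away from $T$, relation \eqref{lim1} gives
\[
I_1=\int_Q\vartheta\xi\Lambda\pi+o(1)=\int_{Q_{T''}}\xi_*(\omega-\gamma v)+o(1).
\]
Finally, $\|\xi\|_Q^2=\|\xi_*\|_Q^2+\|\xi_0\|_Q^2+o(1)$. Adding these expressions yields
\[
0\le\frac\delta2+\int_{Q_{T''}}\big(\mathfrak e(\omega+\xi_*,\tilde v)-\mathfrak e(\omega,v)\big)+o(1).
\]
For $t<T'$, we have $\omega+\xi_*=-\tilde Yg/(\alpha\beta)$, and so $\int_\Omega\mathfrak e(\omega+\xi_*,\tilde v)=\ell(t,\tilde Y,\tilde m-1)+O(\kappa)$. For $T'<t<T''$, we have $\omega+\xi_*=(1-\eta)\omega$, and the integrand is at most $C(|\omega|+1)$. This part contributes at most $C(T''-T')^{1/2}$, where $C$ is independent of $\delta,\eta,f$ and of $T''$ near $T'$.

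The argument applies within every subsequence. We conclude from \eqref{rec} by letting $\delta\to0$ and $T''\searrow T'$.
\end{proof}

\begin{lemma}\label{scalar}
There are functions $Y_\kappa\in H^2(0,T')$, bounded in $L^2(0,T')$, such that
\begin{gather}
\kappa Y_\kappa''-(m-1)\to0\quad\text{in }L^2(0,T'),\label{r1}\\
\|\ud\|\,\kappa S''+c_0Y_\kappa+2c_1(m-1)\to0\quad\text{in }L^1(0,T'),\label{r2}\\
\limsup\int_0^{T'}\ell(t,Y_\kappa,m-1)\,dt\le\int_0^{T'}\ell_*\,dt.\label{r3}
\end{gather}
\end{lemma}

\begin{proof}
For every $f\in C^0([0,T];H)$, there are functions $X\in H^2(0,T')$ with
\[
X-(\omega,f)\to0,\qquad\alpha\beta\kappa X''+(m-1)(g,f)\to0\qquad\text{in }L^2(0,T').
\]
To see this, approximate $f$ by a finite sum $f^\delta=\sum f_j(t)\psi_j$ with smooth coefficients, and $w_0$ by a smooth $w_0^\delta$. Take $X=(w-w_0^\delta,f^\delta)$. Use \eqref{lim2}, the convergence $\kappa w\to0$ in $H^1(0,T;H)$, and $\|v-(m-1)\ud\|\to0$. Then let $\delta\to0$ slowly with $\kappa$.

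Let $Y_\kappa$ correspond to $f=-\alpha\beta g/\|g\|^2$, and let $X_\kappa$ correspond to $f=\gamma\ud$. Then \eqref{r1} holds, and $\kappa X_\kappa''+c_1(m-1)\to0$. By the Cauchy--Schwarz inequality,
\[
\int_{Q_{T'}}\mathfrak e(\omega,v)\ge\int_0^{T'}\Big(\frac{c_0}2Y_\kappa^2-(m-1)X_\kappa+\frac{\lambda c_2}2(m-1)^2\Big)dt+o(1).
\]
By interpolation, $\sqrt\kappa Y_\kappa'$ and $\sqrt\kappa X_\kappa'$ are bounded in $L^2(0,T')$. So for $\zeta\in C_c^\infty(0,T')$,
\[
\int\zeta(m-1)(X_\kappa+c_1Y_\kappa)=\kappa\int\zeta(Y_\kappa'X_\kappa-Y_\kappa X_\kappa')'+o(1)=o(1).
\]
The function $(m-1)(X_\kappa+c_1Y_\kappa)$ is bounded in $L^2(0,T')$, so its integral tends to zero also for $\zeta=1$. Lemma \ref{upper} now gives \eqref{r3}.

For \eqref{r2}, note that $2\kappa S=\int_\Omega p^2h(\vp)^2-\int_\Omega(\pd\hd)^2$. Apply \eqref{leib} to both terms. On $(0,T')$, the pair $(p,\vp)$ converges to $(\pd,\fd)$ uniformly, in $C^0([0,T'];V)$, and in $H^1(0,T';H)$. The second time derivatives are bounded in $L^2(0,T';H)$ and $L^2(0,T';V^*)$, respectively. Hence, up to terms that tend to zero in $L^1(0,T')$,
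\[
\kappa S''=\big(\dt^2\pi,\pd(\hd)^2\big)+\big\langle\kappa\dt^2w,\gamma\pd\hd\big\rangle_V .
\]
We treat the first term by \eqref{fast} and \eqref{lim1}, and the second by \eqref{lim2} and density. Since $\pd(\hd)^2=g/\|\ud\|$, we get
\[
\alpha\beta\|\ud\|\kappa S''=(g,\omega-2\gamma v)+o(1)=-\alpha\beta\big(c_0Y_\kappa+2c_1(m-1)\big)+o(1).\qedhere
\]
\end{proof}

\subsection{Treatment cycles and the size of the support}

Let $\TT_\kappa:=\{t\in(0,T):u_\kappa(t)\ne0\}$, and extend $u_\kappa$ by zero outside $(0,T)$. A \emph{window} is a maximal open subinterval of $(0,T)$ on which $u_\kappa(t)\ne0$ a.e. A \emph{holiday} is a maximal open subinterval on which $u_\kappa(t)=0$ a.e. For $\delta\in(0,1)$, a \emph{$\delta$-regular cycle} is an interval $[t_1,t_3]$ made of a window $(t_1,t_2)$ and a holiday $(t_2,t_3)$ such that
\[
\left|\frac{t_2-t_1}{\theta(t_1)L(t_1)\sqrt\kappa}-1\right|\le\delta,\qquad\left|\frac{t_3-t_2}{(1-\theta(t_1))L(t_1)\sqrt\kappa}-1\right|\le\delta .
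\]

\begin{theorem}\label{main}
{\rm(Periodic treatment cycles)} Assume {\bf(F)} and {\bf(A1)}--{\bf(A7)}. Let $\kappa\to0$ and $\nu/\kappa^2\to\lambda\in[0,\infty)$ with $\nu\ge0$, and let $u_\kappa$ be arbitrary global minimizers of $(\mathcal{CP}_{\kappa,\nu})$. Let $\theta,L,\lambda_*,m_t,\rho$ be given by \eqref{law}, \eqref{coef} and \eqref{rho}.

{\rm(i)} For every $R>0$, the function
\[
t\mapsto\inf_{s_0\in\R}\int_{-R}^R\Big(\big\|u_\kappa(t+\sqrt\kappa s)-m_t(s+s_0)\ud(t)\big\|+\big|\mathbf 1_{\TT_\kappa}(t+\sqrt\kappa s)-\mathbf 1_{\{m_t>0\}}(s+s_0)\big|\Big)ds
\]
tends to zero in measure on $\{t\in(0,T):\lambda_*(t)\ne\lambda\}$. The function $m_t$ is periodic and nonconstant if $\lambda<\lambda_*(t)$, and $m_t\equiv1$ if $\lambda>\lambda_*(t)$.

{\rm(ii)} For every interval $I\subset(0,T)$, we have $|\TT_\kappa\cap I|\to\int_I\rho(t)\,dt$.

{\rm(iii)} Let $\lambda=0$. Then $\rho=\theta$, and $m_t$ takes only the values $0$ and $1/\theta(t)$. For every $\delta\in(0,1)$, the $\delta$-regular cycles cover $(0,T)$ up to a set whose measure tends to zero. Their number is
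\[
\frac{1+o(1)}{\sqrt\kappa}\int_0^T\frac{dt}{L(t)} .
\]
\end{theorem}

\begin{proof}
It is enough to argue on $(0,T')$, with $T'<T$ arbitrary, and along a subsequence.

\step{First step: the limit pattern} Following \cite{AM}, we magnify at a random time. Let $t_\kappa$ be uniformly distributed on $(0,T')$. Extend $Y_\kappa$ and $S$ from $[0,T']$ to $C^1$-functions on $\R$, and consider
\[
\big(t_\kappa,\ Y_\kappa(t_\kappa+\sqrt\kappa\,\cdot),\ S(t_\kappa+\sqrt\kappa\,\cdot)\big)\in[0,T']\times C^1_{\rm loc}(\R)^2 .
\]
Discard the event, of probability $O(R\sqrt\kappa)$, that $t_\kappa$ is within $R\sqrt\kappa$ of an endpoint. By Lemmas \ref{switch} and \ref{scalar}, the $L^1(-R,R)$-norms of both functions and the $L^2(-R,R)$-norms of their second derivatives then have bounded expectation. So the laws are tight.

By the theorems of Prokhorov and Skorokhod, we may assume almost sure convergence to some $(t,Y,S_\infty)$. A fixed translation in $s$ amounts to a shift of $t_\kappa$ by $O(\sqrt\kappa)$. Hence the limit law is translation invariant.

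Along a further subsequence, the rescaled errors in \eqref{r1} and \eqref{r2} tend to zero in $L^1_{\rm loc}(\R)$ almost surely. Thus $m(t_\kappa+\sqrt\kappa\,\cdot)\to m_\infty:=1+Y''$ weakly-star, $Y$ is a profile for $t$, and
\begin{equation}\label{ode}
\|\ud(t)\|S_\infty''=-c_0(t)Y-2c_1(t)Y'' .
\end{equation}
The integrand in \eqref{r3} is bounded below and convex in its last argument. By Fatou's lemma, the hypothesis of Lemma \ref{ergodic} holds. So $m_\infty$ is a translate of $m_t$ if $\lambda_*(t)\ne\lambda$, and $m_\infty>0$ a.e.\ otherwise.

\step{Second step: the switching function for $\lambda>0$} Lemma \ref{switch} gives, uniformly for a.e.\ time in $(0,T')$,
\[
m=\min\Big\{\frac1\theta,\max\Big\{0,\frac S{\lambda\|\ud\|}\Big\}\Big\}+o(1).
\]
Hence the rescaled $m$ converges in $L^\infty_{\rm loc}$, and the same formula links $m_\infty$ and $S_\infty$.

The set $\{S_\infty=0\}$ is a null set. Indeed, almost everywhere on it we have $Y''=-1$ and $S_\infty''=0$. By \eqref{ode}, $Y$ equals the constant $2c_1/c_0$ there, which forces $Y''=0$ a.e.\ on the same set. By the last assertion of Lemma \ref{switch}, the rescaled indicator of $\TT_\kappa$ therefore converges to $\mathbf 1_{\{m_\infty>0\}}$ in $L^1_{\rm loc}$.

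\step{Third step: the switching function for $\lambda=0$} Now \eqref{sw} gives $m_\infty=1/\theta$ on $\{S_\infty>0\}$ and $m_\infty=0$ on $\{S_\infty<0\}$, with locally uniform convergence on these open sets. Since $m_\infty$ is the square wave of Lemma \ref{cell}(iii), the function $S_\infty$ vanishes at each of its jumps.

We solve \eqref{ode} on each phase with zero boundary values. Using \eqref{expl} and $2c_1/c_0=(1+2z(1-z))L^2/30$, we find
\[
\|\ud(t)\|S_\infty(s)=c_0k\Big(\frac{z^2L^2}4-s^2\Big)\Big(\frac{8-4z-z^2}{480}L^2+\frac{s^2}{24}\Big),\qquad|s|\le\frac{zL}2 .
\]
The last factor is positive because $0<z<1$. So the zeros of $S_\infty$ are exactly the jumps of $m_\infty$, and they are simple.

The convergence takes place in $C^1_{\rm loc}$. Consider a compact interval whose endpoints are not jumps. For small $\kappa$, the rescaled $S$ has exactly one zero near each jump in this interval, changes sign there, and has no other zeros in it. By Lemma \ref{switch}, these zeros are the endpoints of the windows and holidays. Thus, almost surely, $t_\kappa$ lies in a $\delta$-regular cycle for all small $\kappa$. The rescaled $m$ and the rescaled indicator of $\TT_\kappa$ again converge in $L^1_{\rm loc}$.

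\step{Fourth step: conclusion} Since $t_\kappa$ is uniformly distributed, the third step proves the covering statement in (iii). Each $\delta$-regular cycle has length at least $c\sqrt\kappa$. So for any $\delta'<\delta$, only $o(\kappa^{-1/2})$ of them fail to be $\delta'$-regular. Integrating $1/L$ over the cycles and letting $\delta'\to0$ gives their number.

For (i), recall that $\|u-m\ud\|\to0$ uniformly. It remains to replace $t$ by $t_\kappa$ in $m_t$, in $\mathbf 1_{\{m_t>0\}}$, and in the condition $\lambda_*(t)\ne\lambda$. Both times are uniformly distributed and $t_\kappa\to t$. By Lusin's theorem, any measurable function of $t_\kappa$ converges in probability to its value at $t$. This proves (i).

Finally, for $I\subset(0,T')$,
\[
\frac{|\TT_\kappa\cap I|}{T'}=\mathbb E\Big[\mathbf 1_I(t_\kappa)\int_0^1\mathbf 1_{\TT_\kappa}(t_\kappa+\sqrt\kappa s)\,ds\Big]+o(1)\to\mathbb E\Big[\mathbf 1_I(t)\int_0^1\mathbf 1_{\{m_\infty>0\}}\,ds\Big].
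\]
By translation invariance, the last integral may be replaced by the mean over arbitrarily long intervals, which tends to $\rho(t)$. This proves (ii).
\end{proof}

We return to the dependence of the support on $\kappa$.

\begin{corollary}\label{cor}
Let the assumptions of Theorem \ref{main} hold.

{\rm(i)} If $\lambda\ge\max\lambda_*$, then the total rest time $T-|\TT_\kappa|$ tends to zero. If $\lambda<\max\lambda_*$ and $\ud\le\hat u/2$, then it has a positive limit.

{\rm(ii)} Let $\lambda=0$ and $R>1$, and let $\TT_{R\kappa}$ belong to any global minimizers of $(\mathcal{CP}_{R\kappa,\nu})$. Then $\liminf|\TT_{R\kappa}\setminus\TT_\kappa|>0$.
\end{corollary}

\begin{proof}
Part (i) follows from Theorem \ref{main}(ii) and Lemma \ref{cell}(iv).

For (ii), fix $\delta$ so small that $(1-\delta)\sqrt R>1+\delta$. Call a window regular if it belongs to a $\delta$-regular cycle. A regular window of $u_{R\kappa}$ is longer, by at least $c\sqrt\kappa$, than every regular window of $u_\kappa$ that it meets. If it meets two of them, it contains a whole holiday of a $\delta$-regular cycle. In either case, a part of it of measure at least $c\sqrt\kappa$ lies outside the regular windows of $u_\kappa$. The control $u_{R\kappa}$ has at least $c/\sqrt\kappa$ regular windows, and the part of $\TT_\kappa$ outside the regular windows of $u_\kappa$ has measure $o(1)$. Summing gives the claim.
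\end{proof}

\begin{remark}
Theorem \ref{main} does not describe the control on the exceptional set of times, which may contain further windows. The count in (iii) refers to regular cycles, and is thus a lower bound for the number of all windows. The theorem does not determine the phase of the cycles, and it makes no assertion about local minimizers or unattainable targets.
\end{remark}

\end{document}
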